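# A Sharp Lower Bound on the Cost of Infinite-Horizon Chance-Constrained Control for Strictly Feasible Linear Systems with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much discounted cost a controller can save by accepting a risk $\varepsilon$ of ever violating its constraints. We study linear systems with compact convex constraints, a clipped Lipschitz cost, and bounded i.i.d. disturbances whose mass near the edge of the support decays at most polynomially, with exponent $\beta$. We assume that the constraints can be met robustly with a margin, measured by a factor $\rho\in(0,1)$, and that the initial state is interior to the maximal robust control invariant set. Our benchmark tosses one coin: with probability $\varepsilon$ it ignores the state constraints, and otherwise it enforces them robustly. For a discount factor $\gamma$ and $p=\varepsilon(1-\gamma)$, we prove that no feasible policy improves on the normalized cost of this benchmark by more than a constant times
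$$\sqrt{1+\ln(1/p)}\;\exp\Big(-\sqrt{(2/\beta)\ln(1/\rho)\ln(1/p)}\Big).$$
For every $\rho$ and $\beta$, a two-state system attains this order for all $\gamma\ge1/2$ and $\varepsilon\le1/2$. Without the margin, no rate holds. Under the same assumptions, we determine the conservatism of Boole's inequality and the shape of the Lagrange dual function, up to terms that vanish in normalized cost as $\gamma\to1$.

## I. Introduction

Controllers for power systems, vehicles, and process plants run for a long time under random disturbances, and they are expected to respect their constraints throughout. Robust control enforces the constraints for every disturbance sequence, by confining the state to an invariant set [2], [3]. A joint chance constraint only bounds the probability that the trajectory ever leaves the safe set. The purpose of this relaxation is to lower the cost.

The classical treatment of joint chance constraints uses Boole's inequality and distributes the risk over the time steps [4]. Exact finite-horizon methods augment the state and mix two deterministic policies [5]. Cordiano, He, and De Schutter [1] carry the exact approach to an infinite horizon with a discounted cost. They dualize the constraint, learn the penalized value function for multipliers up to a bound $\lambda_{\max}$, and maximize over the multiplier. Their aim is to remove the conservatism of earlier approximations, but they do not bound the resulting gain.

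Two qualitative facts suggest that this gain has a special form. First, a positive probability of infinite-horizon safety is tied to the existence of a robust invariant set [6], [7]. These results concern feasibility rather than cost. Second, an optimal policy ignores the constraint after the first violation [1, Section V-B], so it may give up on purpose. The closest work to ours is [8]. It observes, in a finite-horizon numerical example, that the optimal cost is affine in the risk while the cost of the safe trajectories stays unchanged, and it proposes a different objective. For static problems, the scaling of the cost at small risk is studied in [9]. We are not aware of an earlier bound on the gain over a coin toss that is uniform in the horizon, or of a matching example.

We provide both for linear systems with convex constraints, a clipped Lipschitz cost, a robust margin, and bounded noise with polynomial mass near the edge of its support (Assumptions 1–3). The initial state is interior to the maximal robust control invariant set. Let $T=1/(1-\gamma)$, and let $\omega(p)$ be the function displayed in the abstract. Our contributions in this setting are:

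*1) Lower bound on the cost:* No feasible policy beats a lottery between robust and unconstrained control by more than $O(T\omega(\varepsilon/T))$. Up to the same term, the safe trajectories cost at least as much as under robust control, and Boole's approximation has the robust value. Hence, to leading order as $\gamma\to1$, the exact formulation gains over Boole's inequality only on trajectories that violate the constraint.

*2) Limits of the dual approach:* Suppose that the constraint raises the cost by an amount of order $T$. Then all risk levels in $(0,1)$ have asymptotically the same optimal multiplier. Any fixed relative error in this multiplier drives the risk to zero or one as $\gamma\to1$.

*3) Matching examples:* For every $\rho$ and $\beta$, we give a system that attains the order $T\omega(\varepsilon/T)$ for $\gamma\ge1/2$ and $\varepsilon\le1/2$. For this system, a bound $\lambda_{\max}$ that serves all risk levels must grow faster than any power of the inverse accuracy. A second example shows that no rate is possible without the margin.

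Section II states the problem and the assumptions. Section III relates robust invariance to risk. Section IV proves the lower bound and its consequences, Section V gives the examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries and notation

Sums of sets are Minkowski sums, and $\sigma_{\mathcal A}(\eta):=\max_{x\in\mathcal A}\eta^\top x$ is the support function of a compact set $\mathcal A$. We consider the system
$$x_{t+1}=f(x_t,u_t,d_t):=Ax_t+Bu_t+Dd_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathcal U\subset\mathbb R^m$, and i.i.d. disturbances $d_t$ with support $\Delta\subset\mathbb R^q$.

Let $\mathcal F_t$ be generated by $d_0,\dots,d_{t-1}$ and an independent random seed, and write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. A policy $\pi$ is any sequence of $\mathcal F_t$-measurable inputs $u_t\in\mathcal U$. This includes all stochastic history-dependent policies.

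For a safe set $\mathcal X$, a stage cost $\ell$, and $\gamma\in(0,1)$, define
$$T:=\frac1{1-\gamma},\qquad \tau:=\inf\{t:x_t\notin\mathcal X\},\qquad Z:=\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t).$$
As in [1], we write $V^\pi_{\rm cost}:=\mathbb E[Z]$ and $V^\pi_{\rm risk}:=\mathbb P(\tau<\infty)$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, the data in the assumptions, and $x_0$. They never depend on $\gamma$, $\varepsilon$, the policy, the multiplier, or the integer $h$ used below.

### B. Problem statement

For a fixed initial state $x_0$ and $\varepsilon\in[0,1]$, the problem of [1] is
$$V^\star(\varepsilon):=\inf\{V^\pi_{\rm cost}:\ V^\pi_{\rm risk}\le\varepsilon\}.\tag{2}$$

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are compact and convex, and $\Delta$ is compact. The cost $\ell:\mathbb R^n\times\mathcal U\to[0,\bar\ell]$ is Lipschitz, and it equals $\bar\ell$ whenever $x$ lies outside some closed ball $\mathcal B\supseteq\mathcal X$.

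A positive definite quadratic cost clipped at a constant, as in the experiments of [1], is of this type.

Define the robust predecessor set
$$\operatorname{Pre}(\mathcal A):=\{x\in\mathcal X:\ f(x,u,\Delta)\subseteq\mathcal A\text{ for some }u\in\mathcal U\}.$$
Taking convex combinations of states and inputs gives, for $\theta\in[0,1]$,
$$\operatorname{Pre}\big((1-\theta)\mathcal A+\theta\mathcal A'\big)\supseteq(1-\theta)\operatorname{Pre}(\mathcal A)+\theta\operatorname{Pre}(\mathcal A').\tag{3}$$
A set is robust control invariant if $\mathcal A\subseteq\operatorname{Pre}(\mathcal A)$. This property is preserved by unions, convex hulls, closures, and $\operatorname{Pre}$. Hence the maximal robust control invariant set $\mathcal K$ is compact and convex, and $\mathcal K=\operatorname{Pre}(\mathcal K)$.

**Assumption 2.** We have $x_0\in\operatorname{int}\mathcal K$. Moreover, there are $\rho\in(0,1)$ and a nonempty compact convex set $\mathcal C\subset\operatorname{int}\mathcal K$ such that
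$$\rho\,\mathcal C+(1-\rho)\mathcal K\subseteq\operatorname{Pre}(\mathcal C).\tag{4}$$

Note that (4) implies $\mathcal C\subset\operatorname{int}\operatorname{Pre}(\mathcal C)$. Conversely, any nonempty compact convex set with this property lies in $\operatorname{int}\mathcal K$ and satisfies (4) for $\rho$ close to one. Thus (4) is a strict feasibility condition for the robust problem, and $\rho$ quantifies the margin.

**Assumption 3.** There are $\beta>0$ and $c_0\in(0,1]$ such that, for all unit vectors $\eta\in\mathbb R^q$ and all $s\in(0,1]$,
$$\mathbb P\big(\eta^\top d\ge\sigma_\Delta(\eta)-s\big)\ge c_0s^\beta .$$

If $\Delta$ is a convex body and $d$ has a density bounded away from zero on it, this holds with $\beta=q$. Indeed, the event contains a copy of $\Delta$ scaled by a factor proportional to $s$. Uniform and truncated Gaussian laws are therefore covered.

We compare (2) with two problems that have no chance constraint. Let $W^\star(x)$ be the optimal cost from $x$ without state constraints. For $x\in\mathcal K$, let $V_{\rm rob}(x)$ be the optimal cost when the inputs are restricted to
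$$\mathcal U(x):=\{u\in\mathcal U:\ f(x,u,\Delta)\subseteq\mathcal K\}.$$
Both problems have continuous dynamics, a bounded continuous cost, and nonempty input sets with a closed graph and values in the compact set $\mathcal U$. For such discounted problems, the value function is lower semicontinuous, solves the Bellman equation, and is attained by a Borel stationary feedback [13, Chapter 9]. Iterating the Bellman equation shows that it bounds from below the conditional cost-to-go of every admissible policy.

We omit the argument when it is $x_0$, and we set $G:=V_{\rm rob}-W^\star\in[0,\bar\ell T]$. The *lottery* uses the unconstrained optimal feedback with probability $\varepsilon$, and the robust one otherwise. It is feasible for (2), and its cost is
$$V_{\rm lot}(\varepsilon):=(1-\varepsilon)V_{\rm rob}+\varepsilon W^\star=V_{\rm rob}-\varepsilon G .$$
Our goal is to determine how large $V_{\rm lot}(\varepsilon)-V^\star(\varepsilon)$ can be. With $L:=\ln(1/\rho)$, the answer involves
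$$\omega(p):=\sqrt{1+\ln(1/p)}\;\exp\Big(-\sqrt{2L\ln(1/p)/\beta}\Big),\qquad p\in(0,1],$$
and $\omega(0):=0$. This function is continuous, and it tends to zero more slowly than every positive power of $p$.

## III. Robust Invariance and Risk

Assumptions 1–3 are in force throughout Sections III and IV. For $\theta\in(0,1]$, let $\mathcal K_\theta:=(1-\theta)\mathcal K+\theta\mathcal C\subset\operatorname{int}\mathcal K$. By (3) and (4),
$$\mathcal K_{\rho\theta}\subseteq\operatorname{Pre}(\mathcal K_\theta).\tag{5}$$
Since $\mathcal K_{\rho\theta}=\rho\mathcal K_\theta+(1-\rho)\mathcal K$, each $\mathcal K_\theta$ satisfies (4) with the same $\rho$. For small $\theta$, it contains $x_0$. After replacing $\mathcal C$ by such a set, we may therefore assume that $x_0\in\mathcal C$.

We also fix a Borel feedback $\nu:\operatorname{Pre}(\mathcal C)\to\mathcal U$ with $f(z,\nu(z),\Delta)\subseteq\mathcal C$, for instance the admissible input of least norm.

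### A. Distance from the invariant set

We measure how far a state lies outside $\mathcal K$ by
$$\chi(x):=\max_{\|\eta\|=1}\frac{\eta^\top x-\sigma_{\mathcal K}(\eta)}{\sigma_{\mathcal K}(\eta)-\sigma_{\mathcal C}(\eta)},\qquad \chi^+(x,u):=\max_{d\in\Delta}\chi(f(x,u,d)).$$
The denominator is bounded away from zero, so $\chi$ is a maximum of affine functions with bounded gradients. Comparing support functions gives, for $s\ge0$,
$$\chi(x)\le s\iff x+s\,\mathcal C\subseteq(1+s)\mathcal K.\tag{6}$$

The next proposition shows that the worst disturbance expands this distance by a factor $1/\rho$, whatever the input. Its proof adapts the classical contraction argument for monotone concave maps [10].

**Proposition 1.** Let $x\in\mathcal X$, $u\in\mathcal U$, and $s\ge0$. If $\chi^+(x,u)\le s$, then $\chi(x)\le\rho s$. In particular, $\chi^+(x,u)\ge\chi(x)/\rho$ whenever $\chi(x)>0$.

*Proof.* Let $z\in\operatorname{Pre}(\mathcal C)$. The state $(x+sz)/(1+s)$ lies in $\mathcal X$. By (6), the input $(u+s\nu(z))/(1+s)$ sends it into $\mathcal K$ for every disturbance. Hence this state lies in $\operatorname{Pre}(\mathcal K)=\mathcal K$. Letting $z$ range over the left-hand side of (4), we obtain, for every unit vector $\eta$,
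$$\eta^\top x+s\rho\,\sigma_{\mathcal C}(\eta)+s(1-\rho)\sigma_{\mathcal K}(\eta)\le(1+s)\sigma_{\mathcal K}(\eta).$$
This rearranges to $\chi(x)\le\rho s$. For the last claim, take $s=\max\{\chi^+(x,u),0\}$. ∎

### B. Probability of a violation

Fix $\bar\chi\ge1$ with $\bar\chi>\max_{\mathcal X}\chi$. For an integer $h\ge1$, let $s_h:=2\bar\chi\rho^{h-1}$. We call a time $t$ *regular* if $x_t\in\mathcal X$ and $\chi^+(x_t,u_t)\le s_h$. We call it *risky* if $x_t\in\mathcal X$ and $\chi^+(x_t,u_t)>s_h$.

**Proposition 2.** There is $c_1\in(0,1]$ such that, under any policy and for any $h\ge1$, on the event that $t$ is risky,
$$\mathbb P\big(x_{t+j}\notin\mathcal X\text{ for some }1\le j\le h\mid\mathcal F_t\big)\ \ge\ \alpha_h:=c_1^h\,h^{-\beta h}\rho^{\beta h(h-1)/2}.$$

*Proof.* Fix $(x,u)$, and choose a direction $\eta$ that attains $\chi^+(x,u)$. The corresponding affine function of $d$ is a lower bound on $\chi(f(x,u,d))$, and its maximum over $\Delta$ is $\chi^+(x,u)$. Its gradient has norm at most a constant $\Lambda\ge1$. Hence Assumption 3 gives, with $c_1:=c_0\Lambda^{-\beta}$,
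$$\mathbb P\big(\chi(f(x,u,d))\ge\chi^+(x,u)-s\big)\ge c_1s^\beta,\qquad s\in(0,1].\tag{7}$$

For $1\le j\le h$, set $b_j:=\rho^{h-j}(2\bar\chi-j/h)>0$. Then
$$b_1=s_h-\frac{\rho^{h-1}}h,\qquad b_{j+1}=\frac{b_j}\rho-\frac{\rho^{h-j-1}}h,\qquad b_h\ge\bar\chi .$$
Let $\mathcal E_j$ be the event that $\chi(x_{t+j})\ge b_j$ or that a violation occurs at one of the times $t+1,\dots,t+j$.

If $t$ is risky, (7) gives $\mathbb P(\mathcal E_1\mid\mathcal F_t)\ge c_1(\rho^{h-1}/h)^\beta$. On $\mathcal E_j$ with $j<h$, either a violation has already occurred, or Proposition 1 gives $\chi^+(x_{t+j},u_{t+j})\ge b_j/\rho$. In both cases,
$$\mathbb P(\mathcal E_{j+1}\mid\mathcal F_{t+j})\ge c_1(\rho^{h-j-1}/h)^\beta .$$
The product of these $h$ bounds is $\alpha_h$. Finally, $\mathcal E_h$ implies a violation, because $b_h>\max_{\mathcal X}\chi$. ∎

Let $N$ be the number of risky times before $\tau$. Proposition 2 gives $\alpha_h\mathbb P(t\text{ is risky},\,t<\tau)\le\mathbb P(t<\tau\le t+h)$. Summing over $t$ yields
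$$\mathbb E[N]\le \frac h{\alpha_h}\,V^\pi_{\rm risk}.\tag{8}$$
Note that this bound does not grow with $T$. This is where we use that the risk, unlike the cost, is not discounted.

### C. Dependence on the initial state

The values $V_{\rm rob}$ and $W^\star$ can be of order $T$. We next bound differences between initial states uniformly in $T$.

**Proposition 3.** For all $z\in\mathcal C$,
$$W^\star(z)\le W^\star(x)+C\quad\forall x\in\mathbb R^n,\qquad V_{\rm rob}(z)\le V_{\rm rob}(x)+C\quad\forall x\in\mathcal K.\tag{9}$$
Moreover, $|V_{\rm rob}(x)-V_{\rm rob}(x_0)|\le Ch$ for all $h\ge1$ and $x\in\mathcal K_{\rho^h}$.

*Proof.* Since $\mathcal C\subset\operatorname{int}\operatorname{Pre}(\mathcal C)$, there is $\kappa>0$ such that $z+\kappa(z-x)\in\operatorname{Pre}(\mathcal C)$ for all $z\in\mathcal C$ and $x\in\mathcal B$.

Let $(x_t,u_t)$ be the optimal process from $x$, for either problem. We track it from $z$, using the same disturbances. Set $\theta_0=1$, $z_0=z$, $\kappa_t=\kappa\mathbf 1_{x_t\in\mathcal B}$, and
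$$\theta_{t+1}=\frac{\theta_t}{1+\kappa_t},\qquad z'_t=z_t+\kappa_t(z_t-x_t),\qquad z_{t+1}=f(z'_t,\nu(z'_t),d_t)\in\mathcal C .$$
These definitions give the identity
$$\tilde x_t:=(1-\theta_t)x_t+\theta_tz_t=(1-\theta_{t+1})x_t+\theta_{t+1}z'_t .$$
Therefore, $\tilde x_t$ is the trajectory of (1) from $z$ under the inputs $\tilde u_t:=(1-\theta_{t+1})u_t+\theta_{t+1}\nu(z'_t)\in\mathcal U$. In the robust problem, convexity of $\mathcal K$ also gives $\tilde u_t\in\mathcal U(\tilde x_t)$.

If $x_t\notin\mathcal B$, then $\ell(\tilde x_t,\tilde u_t)\le\bar\ell=\ell(x_t,u_t)$. If $x_t\in\mathcal B$, the two stage costs differ by at most $C\theta_t$, and $\theta_t$ is then divided by $1+\kappa$. The total excess cost is thus at most $C\sum_{k\ge0}(1+\kappa)^{-k}$. This proves (9).

By (5) and the Bellman equation, $\sup_{\mathcal K_{\rho\theta}}V_{\rm rob}\le\bar\ell+\sup_{\mathcal K_\theta}V_{\rm rob}$. Iterating from $\mathcal K_1=\mathcal C$ and using (9) gives $V_{\rm rob}(x)\le V_{\rm rob}(x_0)+\bar\ell h+C$ on $\mathcal K_{\rho^h}$. The reverse bound is (9) with $z=x_0$. ∎

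## IV. Lower Bound on the Cost

We now combine these facts. At a regular time, the policy is within $O(\rho^h)$ of a robustly safe one. A risky time can save at most $O(h)$, and such times are rare by (8). It then remains to choose $h$.

### A. Comparison with the lottery

The choice of $h$ rests on the following computation.

**Proposition 4.** Let $q_h>0$ satisfy
$$\ln(1/q_h)=\tfrac12\beta Lh^2+\beta h\ln h+O(h).\tag{10}$$

1. For all sufficiently small $p>0$, there is $h\ge1$ with $q_h\ge p$ and $\rho^h\le C\omega(p)$.
2. For all $p\in(0,1]$, there is $h\ge1$ with $q_h\le p$ and $\rho^h\ge c\,\omega(p)$.

*Proof.* Let $y:=\sqrt{2\ln(1/p)/(\beta L)}$. For small $p$, the ratio $\omega(p)/(y\rho^y)$ lies between two positive constants. For $h=y-(\ln y)/L+b$ with $b$ bounded, we have $\rho^h=\rho^b\,y\rho^y$ and
$$\tfrac12\beta Lh^2+\beta h\ln h=\ln(1/p)+\beta Lb\,y+O(\ln^2y).$$
Let the last term of (10) be at most $Kh$ in absolute value, and set $b_0:=(K+1)/(\beta L)$. For large $y$, an integer $h$ with $b\in[-b_0-1,-b_0]$ satisfies claim 1, and one with $b\in[b_0,b_0+1]$ satisfies claim 2. For the remaining values of $p$, claim 2 holds with a fixed $h$, since $\omega$ is bounded. ∎

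The following proposition is our main result.

**Proposition 5.** Under Assumptions 1–3, let $\gamma\in(0,1)$ and $\varepsilon\in[0,1]$. Every policy with risk $r:=V^\pi_{\rm risk}\le\varepsilon$ satisfies
$$\mathbb E[Z\mathbf 1_{\tau=\infty}]\ge(1-r)V_{\rm rob}-CT\omega(\varepsilon/T),\qquad \mathbb E[Z\mathbf 1_{\tau<\infty}]\ge rW^\star-CT\omega(\varepsilon/T).\tag{11}$$
Consequently,
$$0\le V_{\rm lot}(\varepsilon)-V^\star(\varepsilon)\le CT\omega(\varepsilon/T).\tag{12}$$

*Proof.* Fix $h\ge1$. We first build a nearby trajectory that is robustly safe at regular times. Let $z_0=x_0$ and $z_{t+1}=f(z_t,\nu(z_t),d_t)\in\mathcal C$. Define $\theta\in(0,1)$ by $1-\theta=(1-\rho^h)/(1+s_h)$, so that $\theta\le\rho^h+s_h\le C\rho^h$. Set
$$\tilde x_t:=(1-\theta)x_t+\theta z_t=(1-\rho^h)\frac{x_t+s_hz_t}{1+s_h}+\rho^hz_t,\qquad \tilde u_t:=(1-\theta)u_t+\theta\nu(z_t).$$
This is a trajectory of (1) from $x_0$. If $t$ is regular, then $\chi^+(x_t,u_t)\le s_h$, and $\chi(x_t)\le s_h$ by Proposition 1. Hence (6) gives
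$$\tilde x_t\in\mathcal K_{\rho^h},\qquad f(\tilde x_t,\tilde u_t,\Delta)\subseteq\mathcal K_{\rho^h}.\tag{13}$$

Let $H_t:=V_{\rm rob}(\tilde x_t)-V_{\rm rob}(x_0)$ if $\tilde x_t\in\mathcal K_{\rho^h}$, and $H_t:=0$ otherwise. Then $H_0=0$, and $|H_t|\le Ch$ by Proposition 3. We claim that, for every $t$,
$$\ell(x_t,u_t)\ge(1-\gamma)V_{\rm rob}+H_t-\gamma\mathbb E_t[H_{t+1}]-C\rho^h-Ch\,\mathbf 1_{t\text{ is not regular}}.\tag{14}$$
If $t$ is regular, (13) and the Bellman equation give
$$V_{\rm rob}(\tilde x_t)\le\ell(\tilde x_t,\tilde u_t)+\gamma\mathbb E_t[V_{\rm rob}(\tilde x_{t+1})].$$
Moreover, $\ell(\tilde x_t,\tilde u_t)\le\ell(x_t,u_t)+C\theta$, so (14) follows. If $t$ is not regular, the right-hand side of (14) is negative for large $C$, since $(1-\gamma)V_{\rm rob}\le\bar\ell$.

Multiply (14) by $\gamma^t$ and sum over $t<\tau$. Before $\tau$, every time is regular or risky. With $\gamma^\infty:=0$, telescoping gives
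$$\sum_{t<\tau}\gamma^t\ell(x_t,u_t)\ge(1-\gamma^\tau)V_{\rm rob}+M-CT\rho^h-Ch\,(N+\mathbf 1_{\tau<\infty}),\tag{15}$$
where $M:=\sum_{t<\tau}\gamma^{t+1}(H_{t+1}-\mathbb E_t[H_{t+1}])$. This is a sum of martingale differences, so $\mathbb E[M]=0$ and $\mathbb E[M^2]\le Ch^2T$. By the Cauchy–Schwarz inequality,
$$\bar M:=\mathbb E[M\mathbf 1_{\tau<\infty}]=-\mathbb E[M\mathbf 1_{\tau=\infty}]\quad\text{satisfies}\quad|\bar M|\le Ch\sqrt{Tr}.$$

On $\{\tau<\infty\}$, the conditional expected cost from time $\tau$ onward is at least $\gamma^\tau W^\star(x_\tau)$. By (9), this is at least $\gamma^\tau W^\star-C$. We now integrate (15) over each of the two events, using (8) and $V_{\rm rob}\ge W^\star$:
$$\begin{aligned}
\mathbb E[Z\mathbf 1_{\tau=\infty}]&\ge(1-r)V_{\rm rob}-\bar M-C\big(T\rho^h+rh^2/\alpha_h\big),\\
\mathbb E[Z\mathbf 1_{\tau<\infty}]&\ge rW^\star+\bar M-C\big(T\rho^h+rh^2/\alpha_h\big).
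\end{aligned}\tag{16}$$

Let $p:=\varepsilon/T$, so that $r\le Tp$. The sequence $q_h:=\alpha_h\rho^{2h}/h^2$ satisfies (10). For small $p>0$, Proposition 4 gives $h$ with $p\le q_h$ and $\rho^h\le C\omega(p)$. Then $rh^2/\alpha_h\le T\rho^h$ and $h\sqrt{Tr}\le T\rho^h$, so (16) implies (11). For $p=0$, let $h\to\infty$ in (16). For $p$ bounded away from zero, (11) holds with a large $C$, because $Z\ge0$ and $W^\star\le V_{\rm rob}\le\bar\ell T$.

Adding the two bounds in (11) gives $V^\pi_{\rm cost}\ge V_{\rm rob}-rG-CT\omega(p)$. Since $r\le\varepsilon$ and the lottery is feasible, (12) follows. ∎

Note that, for fixed $\varepsilon<1$, the first bound in (11) gives $\mathbb E[Z\mid\tau=\infty]\ge V_{\rm rob}-o(T)$ as $\gamma\to1$. This holds for every feasible policy, whichever objective was used to design it.

### B. Comparison with Boole's inequality

Boole's approximation with the best possible allocation of the risk has the value
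$$V_{\rm B}(\varepsilon):=\inf\Big\{V^\pi_{\rm cost}:\ \sum_{t=0}^\infty\mathbb P(x_t\notin\mathcal X)\le\varepsilon\Big\}.$$

**Proposition 6.** Under Assumptions 1–3, for all $\gamma\in(0,1)$ and $\varepsilon\in[0,1]$,
$$0\le V_{\rm rob}-V_{\rm B}(\varepsilon)\le CT\omega(\varepsilon/T),\qquad |V_{\rm B}(\varepsilon)-V^\star(\varepsilon)-\varepsilon G|\le CT\omega(\varepsilon/T).$$

*Proof.* The robust feedback has no violations, so $V_{\rm B}(\varepsilon)\le V_{\rm rob}$. Consider any policy that satisfies Boole's constraint. Proposition 2 gives
$$\alpha_h\mathbb P(t\text{ is risky})\le\sum_{j=1}^h\mathbb P(x_{t+j}\notin\mathcal X).$$
Hence the expected number of times that are not regular is at most $\varepsilon+h\varepsilon/\alpha_h$. Multiplying (14) by $\gamma^t$, summing over all $t$, and taking expectations gives
$$V^\pi_{\rm cost}\ge V_{\rm rob}-C\big(T\rho^h+\varepsilon h^2/\alpha_h\big).$$
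Choosing $h$ as in the proof of Proposition 5 proves the first claim. The second follows from the first and (12). ∎

The conservatism of Boole's inequality is therefore $\varepsilon G$, up to the error term. This is exactly the amount that the lottery saves by giving up at time zero.

### C. Structure of the dual function

At the initial state, the function learned in [1] is
$$J(\lambda):=\inf_\pi\big\{V^\pi_{\rm cost}+\lambda V^\pi_{\rm risk}\big\},\qquad\lambda\ge0.\tag{17}$$
The multiplier is chosen by maximizing $J(\lambda)-\lambda\varepsilon$, and the controller is a minimizer in (17).

**Proposition 7.** Under Assumptions 1–3, the following hold for all $\gamma\in(0,1)$, with $\Omega:=CT\omega(1/T)$.

1. For all $\lambda\ge0$, we have $0\le\min\{V_{\rm rob},W^\star+\lambda\}-J(\lambda)\le\Omega$.
2. If a policy with risk $r$ is within $\zeta$ of the infimum in (17), then $(\lambda-G)r\le\Omega+\zeta$ and $(G-\lambda)(1-r)\le\Omega+\zeta$.
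3. For $\varepsilon\in(0,1)$, every maximizer $\lambda^\star$ of $J(\lambda)-\lambda\varepsilon$ satisfies $|\lambda^\star-G|\le\Omega/\min\{\varepsilon,1-\varepsilon\}$.
4. For $\lambda\ge\max\{1,2\bar\ell T\}$, we have $V_{\rm rob}-J(\lambda)\le CT\omega(1/\lambda)$.

*Proof.* The robust and the unconstrained feedback give $J(\lambda)\le V_{\rm rob}+\min\{0,\lambda-G\}$. By (11) with $\varepsilon=1$, every policy satisfies
$$V^\pi_{\rm cost}+\lambda r\ge V_{\rm rob}+r(\lambda-G)-\Omega .$$
Comparing these two bounds proves claims 1 and 2.

By claim 1,
$$J(\lambda)-\lambda\varepsilon\le V_{\rm lot}(\varepsilon)-\min\{\varepsilon,1-\varepsilon\}\,|\lambda-G|,\qquad J(G)-G\varepsilon\ge V_{\rm lot}(\varepsilon)-\Omega .$$
This proves claim 3.

Adding the two lines of (16) gives, for a constant $C_1$ and every $h$,
$$V^\pi_{\rm cost}+\lambda r\ge V_{\rm rob}-C_1T\rho^h+r\big(\lambda-G-C_1h^2/\alpha_h\big).$$
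In claim 4 we have $G\le\lambda/2$, so the last term is nonnegative if $1/\lambda\le q_h:=\alpha_h/(2C_1h^2)$. Proposition 4 then proves the claim for large $\lambda$. For bounded $\lambda$, it follows from $V_{\rm rob}\le\bar\ell T$. ∎

Suppose that the constraint remains active in the long run, in the sense that $G\ge cT$. Fix $\varepsilon\in(0,1)$ and let $\gamma\to1$. By claim 3, $\lambda^\star/G\to1$, regardless of $\varepsilon$.

Now fix a relative error $\vartheta\in(0,1)$, and solve (17) to accuracy $o(T)$. By claim 2, the multiplier $(1-\vartheta)\lambda^\star$ gives a risk that tends to one, and $(1+\vartheta)\lambda^\star$ gives a risk that tends to zero. Thus no fixed relative accuracy in the multiplier guarantees a nontrivial risk bound uniformly in $\gamma$, even if (17) is solved exactly.

## V. Matching Examples

### A. Setup

Fix any $\rho\in(0,1)$ and $\beta>0$, and let $a:=1/\rho$. Let $-d_t$ have the $\mathrm{Beta}(\beta,\beta)$ distribution, which is uniform for $\beta=1$. Then $\Delta=[-1,0]$, $\mathbb E[d]=-1/2$, and Assumption 3 holds with exponent $\beta$. Consider
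$$x^{(1)}_{t+1}=ax^{(1)}_t+u^{(1)}_t+d_t,\qquad x^{(2)}_{t+1}=u^{(2)}_t+d_t,\tag{18}$$
with $x_0=(-1,-1)$, $\bar\ell=18$, and
$$\mathcal X=[-3,1]\times[-3,0],\qquad\mathcal U=[0,3a]\times[-1,1],\qquad\ell(x,u)=\min\{\|x\|^2,\bar\ell\}.$$

The input $(-ax^{(1)},0)$ keeps the state in $[-3,0]^2$. If $x^{(1)}>0$, the sequence $d_t\equiv0$ drives the state out of $\mathcal X$ for any inputs. Hence $\mathcal K=[-3,0]^2$. For $\mathcal C=[-2,-1]^2$,
$$\rho\,\mathcal C+(1-\rho)\mathcal K=[-3+\rho,-\rho]^2\subseteq[-3,-\rho]\times[-3,0]=\operatorname{Pre}(\mathcal C).$$
Thus Assumptions 1–3 hold with the given $\rho$ and $\beta$.

With $\mu:=\mathbb E[d^2]\ge1/4$, we have
$$\mathbb E[(y+d)^2]=\mu-y(1-y).\tag{19}$$
A robust input makes both components of $Ax+Bu$ nonpositive, and it can make both zero. Therefore, $V_{\rm rob}=2+2\mu\gamma T$. Without state constraints, we may use $u^{(2)}=1/2$ instead, so $G\ge\gamma T/4$. The second state serves only to keep the constraint active.

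### B. Sharpness of the bounds

The proof below reduces the risk to the probability that a geometrically weighted sum of disturbances is small. For uniform noise and $a=2$, the law of the infinite sum is, up to scaling, the one studied by Fabius [11]. Asymptotics of this kind go back to de Bruijn [12]. We derive the estimate that we need directly.

**Proposition 8.** For system (18) and all $\gamma\in[1/2,1)$,
$$V_{\rm lot}(\varepsilon)-V^\star(\varepsilon)\ge cT\omega(\varepsilon/T)\quad\forall\varepsilon\in(0,\tfrac12],\qquad V_{\rm rob}-J(\lambda)\ge cT\omega(1/\lambda)\quad\forall\lambda\ge\bar\ell T .$$

*Proof.* We construct a policy that aims slightly beyond the robust limit. Fix $h\ge1$ and $\delta:=\rho^h/2$. Let $\delta_t:=\delta$ for $t<T$, and $\delta_t:=0$ otherwise. Apply
$$u^{(1)}_t=\max\{\delta_t-ax^{(1)}_t,0\},\qquad u^{(2)}_t=0 .$$
These inputs lie in $\mathcal U$, because $x_t^{(1)}\ge-1$ at all times. The variable $y_t:=ax^{(1)}_t+u^{(1)}_t$ obeys
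$$y_0=\delta,\qquad y_{t+1}=\max\{a(y_t+d_t),\delta_{t+1}\}.$$

We first bound the risk. Let $\mathcal E$ be the event that $y_t>1/2$ for some $t$. Outside $\mathcal E$, the trajectory is safe. If $y_t>1/2$, let $s<t$ be the last time with $y_s=\delta_s$, and set $k:=t-s$. Then
$$y_t=a^k\Big(\delta_s-\sum_{i=0}^{k-1}\rho^i|d_{s+i}|\Big).$$
This forces $s<T$, $k>h$, and
$$\sum_{i=0}^{h-1}\rho^i|d_{s+i}|\le\delta .\tag{20}$$
Under (20), each $|d_{s+i}|$ is at most $1/2$. On $(0,1/2]$, the density of $|d|$ at $v$ is at most $bv^{\beta-1}$, for a constant $b$. By Dirichlet's integral, the probability of (20) for a fixed $s$ is at most
$$F_h:=\frac{(b\,\Gamma(\beta))^h}{\Gamma(\beta h+1)}\prod_{i=0}^{h-1}(\delta\rho^{-i})^\beta=\frac{(2^{-\beta}b\,\Gamma(\beta))^h}{\Gamma(\beta h+1)}\,\rho^{\beta h(h+1)/2}.$$
There are at most $2T$ integers $s\in[0,T)$. Hence $V^\pi_{\rm risk}\le\mathbb P(\mathcal E)\le\varepsilon':=2TF_h$.

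Next, we bound the cost. If $y_0,\dots,y_t\le1/2$, then $y_t(1-y_t)\ge\delta_t/2$. By (19), the expected stage cost at time $t+1$ is therefore at most $2\mu-\delta_t/2+\bar\ell\varepsilon'$. Moreover, $\sum_{t<T}\gamma^{t+1}\ge\gamma T(1-e^{-1})\ge T/4$. It follows that
$$V^\pi_{\rm risk}\le\varepsilon',\qquad V^\pi_{\rm cost}\le V_{\rm rob}-T\delta/8+\bar\ell T\varepsilon'.\tag{21}$$

Suppose that $\varepsilon\le1/2$ and $\varepsilon'\le\varepsilon\delta/(64\bar\ell)$. Use the unconstrained optimal feedback with probability $\varepsilon-\varepsilon'$, and the above policy otherwise. This mixture is feasible. Since $G\le\bar\ell T$, (21) gives
$$V^\star(\varepsilon)\le V_{\rm lot}(\varepsilon)+\varepsilon'G-T\delta/16+\bar\ell T\varepsilon'\le V_{\rm lot}(\varepsilon)-T\delta/32.\tag{22}$$
The condition on $\varepsilon'$ reads $q_h:=128\bar\ell F_h/\delta\le\varepsilon/T$. By Stirling's formula, $q_h$ satisfies (10). Proposition 4 thus provides a suitable $h$ with $\delta\ge c\,\omega(\varepsilon/T)$, which proves the first claim.

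For the second claim, choose $h$ with $q_h\le1/\lambda$ and $\delta\ge c\,\omega(1/\lambda)$. Then (21) and $\lambda\ge\bar\ell T$ give
$$J(\lambda)\le V_{\rm rob}-T\delta/8+4\lambda TF_h\le V_{\rm rob}-T\delta/16 .\qquad∎$$

Thus (12) and claim 4 of Proposition 7 are sharp up to constant factors, including the constant in the exponent and the prefactor in $\omega$.

Note that this also limits any scheme that restricts the multiplier to $[0,\lambda_{\max}]$, even with exact learning. Fix $\gamma\ge1/2$ and $\lambda_{\max}\ge\bar\ell T$. The restricted dual value is at most $J(\lambda_{\max})$ for every $\varepsilon$, whereas $V^\star(\varepsilon)\to V_{\rm rob}$ as $\varepsilon\to0$. For system (18), its worst error over the risk levels is therefore at least $cT\omega(1/\lambda_{\max})$. An error of at most $\vartheta T$ for all risk levels, with $\vartheta<c$, requires
$$\lambda_{\max}\ge\exp\Big(\frac{\beta}{2\ln a}\ln^2\frac c\vartheta\Big).$$

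### C. Necessity of the margin

Last, we show that nothing can replace $\omega$ if (4) is dropped.

**Proposition 9.** Let $w:(0,1]\to(0,\infty)$ be any function with $w(p)\to0$ as $p\to0$. There is a linear system with uniform scalar noise that satisfies Assumptions 1 and 3 and $x_0\in\operatorname{int}\mathcal K$, and for which
$$V_{\rm lot}(\varepsilon)-V^\star(\varepsilon)\ge Tw(\varepsilon/T)$$
for all $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1/2]$ with $\varepsilon/T$ sufficiently small.

*Proof.* Let $\varphi:\mathbb R\to[0,\infty)$ be convex, zero on $(-\infty,0]$, and positive elsewhere. We choose it below. Set $g(v):=v+\varphi(v)$, let $d_t$ be uniform on $[-1,0]$, and consider
$$x_{t+1}=\big(u_t+d_t,\ x^{(1)}_t,\ u_t\big),\qquad \mathcal X=\{x\in[-3,1]^3:\ x^{(3)}\ge g(x^{(2)})\}.$$
Take $\mathcal U=[-1,1]$, $x_0=(-1,-1,0)$, $\bar\ell=9$, and
$$\ell(x,u)=\min\big\{(x^{(1)})^2+\operatorname{dist}(x,[-3,1]^3),\ \bar\ell\big\}.$$
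Assumptions 1 and 3 hold, and $\ell=(x^{(1)})^2$ on $\mathcal X$.

Safety requires $u_t\ge g(x^{(1)}_t)$. From $x^{(1)}>0$, the sequence $d_t\equiv0$ therefore forces a violation. From $x^{(1)}\le0$, the input $u=0$ is safe forever. Hence $\mathcal K=\{x\in\mathcal X:x^{(1)}\le0\}$ and $x_0\in\operatorname{int}\mathcal K$. By (19), $V_{\rm rob}=1+\mu\gamma T$.

For $\delta\in(0,1/4]$, define $\delta_t$ as before. Let $y_t:=\max\{g(x^{(1)}_t),\delta_t\}$ and $u_t:=\min\{y_t,1\}$. The trajectory is safe as long as $y_t\le1/2$.

Let $t$ be the first time with $y_t>1/2$, and let $s<t$ be the last time with $y_s=\delta_s$. For $s\le j<t$, we have $y_{j+1}=g(y_j+d_j)>0$, so $|d_j|<y_j\le1/2$. In particular, $y_s=\delta$ and $s<T$. While $y_j\le2\delta$, it grows by at most $\varphi(2\delta)$ per step. Hence $t-s>\delta/\varphi(2\delta)$. A union bound over $s$ shows that $y_t$ ever exceeds $1/2$ with probability at most
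$$\varepsilon':=2T\cdot2^{-\delta/\varphi(2\delta)}.$$
The derivation of (21) and (22) now applies with $\mu$ in place of $2\mu$. It gives
$$V_{\rm lot}(\varepsilon)-V^\star(\varepsilon)\ge T\delta/32\qquad\text{whenever}\qquad \frac{128\bar\ell}{\delta}\,2^{-\delta/\varphi(2\delta)}\le\frac\varepsilon T.\tag{23}$$

It remains to choose $\varphi$. Take $p_j\downarrow0$, $j\ge2$, such that $w(p)\le2^{-j}/32$ for all $p\le p_j$. Choose decreasing numbers $k_j>0$ so small that $128\bar\ell\,2^j\,2^{-2^{-j}/k_j}\le p_{j+1}$, and let
$$\varphi(v):=\sum_{j\ge2}2^{-j}k_j\max\{v-2^{-j},0\}.$$
This function has the required properties, and $\varphi(2^{1-j})\le k_j$. For $\varepsilon/T\in[p_{j+1},p_j]$, applying (23) with $\delta=2^{-j}$ proves the claim. ∎

## VI. Conclusions

We have bounded the performance that any method can obtain from the infinite-horizon chance-constrained problem of [1], for linear systems under Assumptions 1–3. A single coin toss between robust and unconstrained control is optimal up to $O(T\omega(\varepsilon/T))$, and this order is exact in the worst case for every $\rho$ and $\beta$. The same bound identifies the conservatism of Boole's inequality. When the constraint remains active, it also shows that the risk becomes arbitrarily sensitive to relative errors in the multiplier as $\gamma\to1$. Since $\omega$ decays very slowly, the gain over the lottery can still matter at moderate discount factors.

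Our lower bound does not cover nonlinear dynamics or nonconvex safe sets, such as the obstacle-avoidance example of [1]. It also excludes unbounded disturbances and initial states outside $\operatorname{int}\mathcal K$. These cases, and the exact order of the gain for a given system, are topics for future work.
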